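\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Rect}{\mathcal{R}}
\newcommand{\Stop}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LID}{\texttt{LID}(x)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\slope}{slope}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}

\title{On Gaussian Convolutions, Intrinsic Dimension, and Rectifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional data is often modelled as lying on a union of low-dimensional submanifolds. FLIPD uses a diffusion model to estimate the dimension of the submanifold through a given point, by differentiating the log density of the noised data with respect to the log noise level. \citet{leung2025} proved that it has the right small-noise limit for continuous positive densities on separated smooth submanifolds, and later work obtained rates under more smoothness. We make no assumption on the data distribution and prove an equivalence. Almost everywhere, the distribution has a density on a countable union of $d$-dimensional $C^1$ submanifolds \emph{if and only if} FLIPD minus $d$ is square integrable in the log noise level and its integral does not tend to $+\infty$. Thus FLIPD is correct almost everywhere, with square-integrable error, for arbitrary densities on arbitrarily intersecting submanifolds, and its values determine whether the manifold hypothesis holds at all. No exponent other than $2$ gives such an equivalence, and the second condition cannot be dropped. The converse is a rectifiability criterion, valid in every dimension, which assumes neither positive lower density nor finite upper density. We also identify exactly the points at which FLIPD converges, show that its limit is an integer at almost all of them, and extend the limit formula to general smooth noise.
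\end{abstract}

\section{Introduction}

According to the manifold hypothesis \citep{bengio2013,brown2023}, natural data in $\R^D$ concentrates on submanifolds whose dimensions are small and may differ from one part of the data to another. The dimension of the submanifold through a datum $x$ is its \emph{local intrinsic dimension} (LID), written $\LID$. It serves as a measure of the complexity of $x$. \citet{kamkari2024} showed how to estimate it with a pretrained diffusion model \citep{song2021}. Their estimator, FLIPD, rests on the identity
\begin{equation}\label{eq:main}
\LID = D+\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\varrho(x,\delta),
\end{equation}
where $\varrho(\,\cdot\,,\delta)$ is the density of the data after adding Gaussian noise of standard deviation $e^\delta$.

\citet{kamkari2024} proved \eqref{eq:main} for affine subspaces. \citet{leung2025} proved it for unions of smooth submanifolds at positive distance from each other, at points where the density is continuous and positive, under a moment condition. \citet{seo2026} then obtained an error of order $e^{2\delta}$ for a regular density on a single compact regular manifold. All these results start from a well-behaved manifold, which is the very thing one does not know about real data. They leave two questions open. What does FLIPD do when no regularity is available? And can its behaviour tell us whether there is a manifold in the first place?

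We answer both questions for an arbitrary probability measure. Let $F(x,e^\delta)=D+\partial_\delta\log\varrho(x,\delta)$ be the value of FLIPD under the exact score. Our main theorem says that, up to a null set, the $d$-dimensional manifold part of the distribution is the set of points $x$ satisfying
\[
\int_{-\infty}^0\big(F(x,e^\delta)-d\big)^2\,\rd\delta<\infty
\qquad\text{and}\qquad
\liminf_{\delta_0\to-\infty}\int_{\delta_0}^0\big(F(x,e^\delta)-d\big)\,\rd\delta<+\infty .
\]
One direction gives \eqref{eq:main} almost everywhere, with the optimal integrability of the error, and without continuity, moment or separation assumptions. The other direction is the main contribution of this paper. It recovers the manifolds from one scalar curve per data point. We complement it with a necessary and sufficient condition for convergence at a given point, which contains the Gaussian theorem of \citet{leung2025}.

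\section{Setup and Background}

\subsection{Setup and Notation}

The data distribution is a Borel probability measure $\mu$ on $\R^D$. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure, and $B(x,r)$ for closed balls. Hausdorff measure $\Hm^d$ is normalized to agree with Riemannian volume on $d$-dimensional submanifolds, which are always embedded. We put $\omega_d=\pi^{d/2}/(d/2)!$, with the factorial given by the gamma function.

For $d\in\{0,\dots,D\}$, call a Borel set $A$ a \emph{$d$-piece} if it is contained in countably many $d$-dimensional $C^1$ submanifolds and $\mu|_A\ll\Hm^d$. A countable union of $d$-pieces is a $d$-piece, so there is one of maximal measure, which we denote by $\Rect_d$. It contains every other $d$-piece up to a $\mu$-null set. The measure $\mu|_{\Rect_d}$ is known as the $d$-rectifiable part of $\mu$. Since $\Hm^{d'}(\Rect_d)=0$ for $d'>d$, the sets $\Rect_d$ are disjoint up to null sets, and we define $\LID=d$ on $\Rect_d$. The statement $\mu(\bigcup_d\Rect_d)=1$ is the manifold hypothesis, with no regularity imposed on the densities or on the relative position of the manifolds.

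We use the scale $r=e^\delta$. Let
\[
Z(x,r)\coloneqq\int e^{-|x-y|^2/2r^2}\,\rd\mu(y),\qquad\text{so that}\qquad \varrho(x,\delta)=(2\pi)^{-D/2}r^{-D}Z(x,r).
\]
The integrand and its $r$-derivative are bounded, locally uniformly in $r$. Hence, with no moment condition,
\begin{equation}\label{eq:F}
F(x,r)\coloneqq D+\frac{\partial}{\partial\delta}\log\varrho(x,\delta)=r\,\partial_r\log Z(x,r)=\frac1{Z(x,r)}\int\frac{|x-y|^2}{r^2}\,e^{-|x-y|^2/2r^2}\,\rd\mu(y).
\end{equation}
Given $d\ge0$, which will be clear from context, the Gaussian density ratio and the rescaled measure are
\[
\theta(x,r)\coloneqq\frac{Z(x,r)}{(2\pi)^{d/2}r^d},\qquad \mu_{x,r}(A)\coloneqq\frac{\mu(x+rA)}{\theta(x,r)\,r^d}.
\]
By \eqref{eq:F},
\begin{equation}\label{eq:cumulative}
\int_r^1\big(F(x,s)-d\big)\frac{\rd s}{s}=\log\theta(x,1)-\log\theta(x,r).
\end{equation}
Convergence of Radon measures is tested against continuous functions of compact support, and $\mathsf d$ is a metric inducing this convergence. For integer $d$, let
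\[
\alpha(x,r)\coloneqq\min_V\,\mathsf d\big(\mu_{x,r},\Hm^d|_V\big),
\]
where $V$ ranges over $d$-dimensional linear subspaces, and let $V(x,r)$ be a minimizer. We say that $\mu$ is \emph{$d$-flat at $x$} if $\alpha(x,r)\to0$ as $r\to0$. The planes $V(x,r)$ need not converge.

\subsection{Diffusion Models and FLIPD}

Up to a known rescaling of space and time, a diffusion model learns the score $\mathsf s(x,\delta)=\nabla_x\log\varrho(x,\delta)$. The heat equation $\partial_\delta\varrho=e^{2\delta}\Delta\varrho$ gives
\[
F(x,e^\delta)=D+e^{2\delta}\Big(\Tr\nabla\mathsf s(x,\delta)+|\mathsf s(x,\delta)|^2\Big).
\]
FLIPD is the right-hand side with the learned score in place of $\mathsf s$ \citep{kamkari2024}. Like \citet{leung2025}, we study the exact score, so all our results are statements about $F$. Diffusion models play no further role in the proofs.

\section{Related Work}

The use of Gaussian smoothing to estimate LID with generative models goes back to \citet{tempczyk2022}, and \citet{tempczyk2024} computed its behaviour on a range of examples. The sharpest version of \eqref{eq:main} that we know is due to \citet{seo2026}. They prove $F=d+O(r^2)$ uniformly, together with minimax rates for estimating $F$ from samples. They assume a compact manifold of positive reach and a density that is bounded below and H\"older of order greater than $2$, and they list supports of varying dimension as future work. \citet{andersson2025} gives concentration bounds for a Gaussian kernel estimator on regular manifolds. \citet{brosse2026} study small-noise asymptotics of $\varrho$ and its logarithmic derivatives near the support, and \citet{martinez2026} prove consistency of a different score-based estimator on stratified spaces. These works pass from geometry to small-noise behaviour, and not in the opposite direction. For irregular distributions, \citet{wu2011} showed that a related averaged quantity, the normalized minimum mean-square error, oscillates for the Cantor measure. The description of LID as an index of regular variation appears in \citet{houle2017}.

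Our converse belongs to geometric measure theory. Put $\Theta(x,r)=\mu(B(x,r))/r^d$. If $\Theta$ has a positive finite limit almost everywhere, then $d$ is an integer \citep{marstrand1964} and $\mu$ is $d$-rectifiable \citep{preiss1987}. Building on \citet{cglt2016}, \citet{tolsatoro2015} showed that if $0<\liminf_{r\to0}\Theta\le\limsup_{r\to0}\Theta<\infty$ almost everywhere, then rectifiability is equivalent to
\begin{equation}\label{eq:TT}
\int_0^1|\Theta(x,r)-\Theta(x,2r)|^2\,\frac{\rd r}{r}<\infty\quad\text{for $\mu$-almost every }x.
\end{equation}
Under the same two-sided bounds, \citet{le2026} replaces $\Theta$ by monotone functions of it. For $d=1$, \citet{tolsa2017} needs only $\limsup\Theta>0$, and he leaves higher dimensions open. \citet{att2020} avoid density bounds by measuring the distance from $\mu$ to planes, which is more information than the radial quantity $F$ provides.

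Our criterion concerns increments of $\log\theta$. It needs only $\limsup\Theta>0$, and it holds in every dimension. Compared with \eqref{eq:TT}, the kernel is Gaussian and the increment is divided by the density. Our condition is therefore more demanding where the density is small and less demanding where it is large, and it does not settle the question about \eqref{eq:TT} itself. The direct half of our theorem adapts the weak-type argument of \citet{tolsatoro2015}. The converse uses a stopping time and a Lipschitz graph in the tradition of \citet{davidsemmes1991} and \citet{leger1999}. The idea of bounding a density in $L^2$ by its square function is also central to \citet{tolsa2017}. What is new is the contraction in Proposition~\ref{prop:cover}, which takes the place of the density bounds.

\section{Result Statements and Discussion}

We state our results here and prove them in Section~\ref{sec:proofs}, except for two propositions which are proved in the appendices. The first result is our main theorem.

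\begin{theorem}\label{th:main}
Let $\mu$ be a Borel probability measure on $\R^D$ and let $d\in\{0,\dots,D\}$. For $\mu$-almost every $x$, we have $x\in\Rect_d$ if and only if
\begin{equation}\label{eq:square}
\int_{-\infty}^0\big(F(x,e^\delta)-d\big)^2\,\rd\delta<\infty
\end{equation}
and
\begin{equation}\label{eq:onesided}
\liminf_{\delta_0\to-\infty}\int_{\delta_0}^0\big(F(x,e^\delta)-d\big)\,\rd\delta<+\infty.
\end{equation}
Moreover, $F(x,e^\delta)\to d$ as $\delta\to-\infty$ at every point where \eqref{eq:square} holds.
\end{theorem}

The value $-\infty$ is allowed in \eqref{eq:onesided}. By \eqref{eq:cumulative}, that condition says only that $\limsup_{r\to0}\theta(x,r)>0$. If $F-d$ were absolutely integrable, then $\theta$ would have a positive finite limit and Preiss's theorem would give the converse. A square-integrable function, however, can have a primitive that oscillates between $-\infty$ and $+\infty$. The theorem shows that this almost never happens here: under \eqref{eq:square}, either $x\in\Rect_d$ or $\theta(x,r)\to0$.

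The direct half applies to every countable mixture of distributions with densities on manifolds.

\begin{corollary}\label{cor:mixture}
Let $\mu=\sum_j\mu_j$ be a countable sum, where $\mu_j$ has a density with respect to volume on a $d_j$-dimensional $C^1$ submanifold $\M_j$. Then for every $j$ and $\mu_j$-almost every $x$,
\[
\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\varrho(x,\delta)=d_j-D
\qquad\text{and}\qquad
\int_{-\infty}^0\big(F(x,e^\delta)-d_j\big)^2\,\rd\delta<\infty .
\]
\end{corollary}

The manifolds may cross or be dense in $\R^D$, and the densities may be unbounded and nowhere continuous. Our second result concerns the limit alone, and its first part has no exceptional set.

\begin{theorem}\label{th:limit}
Let $\mu$ be a Borel probability measure on $\R^D$.
\begin{enumerate}
\item[(a)] Let $x\in\R^D$ and $d\in[0,\infty)$. Then $F(x,r)\to d$ as $r\to0$ if and only if $x\in\supp\mu$ and
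\begin{equation}\label{eq:rv}
\lim_{r\to0}\frac{\mu(B(x,tr))}{\mu(B(x,r))}=t^d\quad\text{for all }t>0.
\end{equation}
These conditions follow from \eqref{eq:square}, and they imply $\theta(x,r)\sim\mu(B(x,r))/(\omega_dr^d)$.
\item[(b)] For $\mu$-almost every $x$ at which $F(x,r)$ has a finite limit $d$, we have $d\in\{0,\dots,D\}$ and $\mu$ is $d$-flat at $x$.
\end{enumerate}
\end{theorem}

Part (a) comes from Karamata's Tauberian theorem and part (b) from the work of Marstrand and Preiss. We claim only their application to FLIPD. By (b), FLIPD almost nowhere has a finite limit when the local dimension $\lim_{r\to0}\log\mu(B(x,r))/\log r$ exists and is not an integer, as for the Cantor measure.

\citet{leung2025} asked for conditions under which other noise distributions can be used. Flatness gives an answer for smooth noise, which may be anisotropic or heavy tailed.

\begin{corollary}\label{cor:kernel}
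Suppose that $F(x,r)\to d$ and that $\mu$ is $d$-flat at $x$. This holds for $\mu$-almost every $x\in\Rect_d$. It also holds whenever $\mu=p\,\Hm^d|_\M+\mu'$, where $\M\ni x$ is a $d$-dimensional $C^1$ submanifold, $p$ is continuous and positive at $x$, and $\mu'$ is a measure with $\mu'(B(x,r))=o(r^d)$. Let $K$ be a $C^1$ probability density on $\R^D$ with $K(0)>0$ and $K(w)+|w||\nabla K(w)|=O(|w|^{-d-\epsilon})$ at infinity, for some $\epsilon>0$. Then
\[
\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\int e^{-D\delta}K\big(e^{-\delta}(x-y)\big)\,\rd\mu(y)=d-D .
\]
\end{corollary}

For Gaussian $K$, this contains Theorem 1 and Corollary 1 of \citet{leung2025}, at every point they cover and without their moment assumption. Our last result shows that the conditions in Theorem~\ref{th:main} are the right ones.

\begin{theorem}\label{th:sharp}
Let $d=1$.
\begin{enumerate}
\item[(a)] There is a $\mu$ on $\R^2$ with $\mu(\Rect_1)=0$ such that $F(x,e^\delta)-1=O(|\delta|^{-1}\log|\delta|)$ for $\mu$-almost every $x$.
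\item[(b)] There is a $\mu$ on $\R$ with $\mu(\Rect_1)=0$ such that \eqref{eq:onesided} holds and $F(x,e^\delta)-1=O(|\delta|^{-1/2}\log|\delta|)$ for $\mu$-almost every $x$.
\item[(c)] For each $p\in(0,2)$ there is an absolutely continuous $\mu$ on $\R$ such that $\int_{-\infty}^0|F(x,e^\delta)-1|^p\,\rd\delta=\infty$ on a set of positive $\mu$-measure.
\end{enumerate}
Hence Theorem~\ref{th:main} fails if \eqref{eq:onesided} is removed, or if the exponent $2$ is replaced by any other $p\in(0,\infty)$.
\end{theorem}

In particular, convergence of FLIPD to an integer does not by itself certify a manifold. In example (a) the error lies in $L^p$ for every $p>1$, and its accumulation is what reveals that there is none.

\section{Proofs}\label{sec:proofs}

\subsection{The Equivalence: Theorem~\ref{th:main} and Corollary~\ref{cor:mixture}}

We use Theorem~\ref{th:limit}, whose proof in Section~\ref{sec:limit} is independent of this subsection. Here and in the appendices, $C$ denotes constants depending only on $D$.

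\begin{proof}[Proof of Theorem~\ref{th:main}]
The last assertion is part of Theorem~\ref{th:limit}(a). If $d=0$, then $\theta(x,r)\to\mu(\{x\})$, so \eqref{eq:onesided} holds exactly at the atoms. At an atom, $F$ is nonnegative, is integrable by \eqref{eq:cumulative}, and tends to $0$ by Theorem~\ref{th:limit}(a). So \eqref{eq:square} holds there too. From now on $d\ge1$.

For $w\in\R^D$ let $\psi(w)=(2\pi)^{-d/2}(|w|^2-d)e^{-|w|^2/2}$ and $\psi_s(w)=s^{-d}\psi(w/s)$. Then
\begin{equation}\label{eq:psi}
\psi_s*\mu(x)=s\,\partial_s\theta(x,s)=\big(F(x,s)-d\big)\,\theta(x,s).
\end{equation}
Identify $\R^d$ with $\R^d\times\{0\}$. Given a Lipschitz map $A:\R^d\to\R^{D-d}$, let $\Gamma(z)=(z,A(z))$. For a finite signed measure $m$ on $\R^D$ and a function $u$ on $\R^d$, define
\[
T_sm(z)=\psi_s*m(\Gamma(z)),\qquad T_su=T_s\big(\Gamma_\#(u\,\rd z)\big),\qquad T^0_su(z)=\int_{\R^d}\psi_s(z-z')u(z')\,\rd z',
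\]
where $\Gamma_\#$ denotes push-forward. For an interval $\Omega$ of scales, $\|\cdot\|_\Omega$ is the norm of $L^2(\Omega,\rd s/s)$. We set $Sm(z)=\|T_sm(z)\|_{(0,\infty)}$ and $S^0u(z)=\|T^0_su(z)\|_{(0,\infty)}$. The following is proved in Appendix~\ref{app:graph}.

\begin{prop}\label{prop:graph}
If $A$ is $L$-Lipschitz with $L\le1$, then:
\begin{enumerate}
\item[(a)] $\int_{\R^d}\|T_su(z)-T^0_su(z)\|^2_{(0,\infty)}\,\rd z\le CL^4\|u\|_2^2$ for all $u\in L^2(\R^d)$;
\item[(b)] $|\{z:Sm(z)>t\}|\le C\,|m|(\R^D)/t$ for all $t>0$ and all finite signed measures $m$ on $\R^D$.
\end{enumerate}
\end{prop}

\emph{The conditions are necessary.} The set $\Rect_d$ is covered by countably many rotated graphs $\M$ of $C^1$ maps with Lipschitz constant at most $1$. Fix one of them. At each of its points, $\Hm^d(\M\cap B(x,r))\sim\omega_dr^d$. By the differentiation theorem for Radon measures \citep[Theorem 2.12]{mattila1995},
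\[
\mu(B(x,r))/(\omega_dr^d)\to p(x)<\infty\quad\text{for $\Hm^d$-almost every }x\in\M,
\]
where $p$ is the density of the absolutely continuous part of $\mu$ with respect to $\Hm^d|_\M$. By Proposition~\ref{prop:graph}(b) and \eqref{eq:psi}, also $\int_0^\infty(F-d)^2\theta^2\,\rd s/s<\infty$ at $\Hm^d$-almost every point of $\M$. Both facts hold $\mu$-almost everywhere on $\Rect_d\cap\M$, and $p>0$ $\mu$-almost everywhere there. Theorem~\ref{th:limit}(a) now gives
\begin{equation}\label{eq:density}
\lim_{r\to0}\theta(x,r)\in(0,\infty)\quad\text{for $\mu$-almost every }x\in\Rect_d,
\end{equation}
and both \eqref{eq:square} and \eqref{eq:onesided} follow.

\emph{The conditions are sufficient.} Let $U$ be the Borel set of points outside $\Rect_d$ that satisfy \eqref{eq:square}. By \eqref{eq:cumulative}, we must show that $\theta(x,r)\to0$ for $\mu$-almost every $x\in U$. By Theorem~\ref{th:limit}, $\mu$ is $d$-flat at almost every point of $U$. Egorov's theorem, inner regularity and the differentiation theorem give compact sets $E'\subset E\subset U$, with $\mu(U\setminus E')$ as small as we wish, such that as $r\to0$,
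\begin{equation}\label{eq:egorov}
\sup_{x\in E}\Big(\alpha(x,r)+\int_0^r\big(F(x,s)-d\big)^2\frac{\rd s}s\Big)\to0,\qquad
\sup_{x\in E'}\frac{\mu(B(x,r)\setminus E)}{\mu(B(x,r))}\to0.
\end{equation}
It suffices to show that $\theta\to0$ almost everywhere on $E'$. We first note that densities and planes change slowly on $E$.

\begin{claim}\label{claim:slow}
Fix $\Lambda\ge1$. As $s\to0$, uniformly over $y,y'\in E$ with $|y-y'|\le\Lambda s$ and over $s'\in[s/\Lambda,\Lambda s]$, the ratio $\theta(y',s')/\theta(y,s)$ tends to $1$, the distance between the subspaces $V(y,s)$ and $V(y',s')$ tends to $0$, and $\dist(y'-y,V(y,s))=o(s)$.
\end{claim}
\begin{proof}
From any sequence of such configurations, extract a subsequence along which $(y'-y)/s\to v$, $s'/s$ converges, $V(y,s)\to V$ and $V(y',s')\to V'$. By \eqref{eq:egorov}, $\mu_{y,s}\to\Hm^d|_V$ and $\mu_{y',s'}\to\Hm^d|_{V'}$. Translating and dilating the first limit gives
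\[
\frac{\theta(y',s')}{\theta(y,s)}\,\mu_{y',s'}\to\Hm^d|_{V-v}.
\]
Comparing with the second limit shows that $V'=V-v$ and that the ratio tends to $1$. Since $0\in V'$, we get $v\in V$ and $V'=V$.
\end{proof}

Call a ball $B(x,r)$ \emph{admissible} if $x\in E$, $r\le r_0$, and the ball meets $E'$. The key step is the next proposition, proved in Appendix~\ref{app:cover}.

\begin{prop}\label{prop:cover}
There are $q<1$ and $r_0>0$ with the following property. For every admissible ball $B(x,r)$ there are countably many balls $B(x_i,r_i)$, with $x_i\in E$ and $r_i\le r/2$, which cover $\mu$-almost all of $E\cap B(x,r)$ and satisfy
\[
\sum_i\theta(x_i,r_i)^2r_i^d\le q\,\theta(x,r)^2r^d,\qquad\qquad \theta(x_i,s)\le3\,\theta(x,r)\quad\text{for } r_i\le s\le r.
\]
\end{prop}

The idea is as follows. Since $E$ contains no manifold piece, we can shrink the scale until either the plane has tilted by a small angle $\tau$ or the density has changed by a factor of $2$. A tilt enlarges area, and so dilutes mass, by a relative amount of order $\tau^2$. Only fluctuations of the projected density could make up for this. By \eqref{eq:square} and Proposition~\ref{prop:graph}(a), their variance is $O(\tau^4)$, which is too small.

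We now iterate. Finitely many admissible balls cover $E'$, so fix one of them, $B_0$. The \emph{children} of an admissible ball are those balls from Proposition~\ref{prop:cover} that meet $E'$. They are again admissible. Let $\mathcal B_n$ be the $n$th generation descending from $B_0$, counted with multiplicity. Write $\theta(B)=\theta(x,r)$ for $B=B(x,r)$. Since $\mu(B)\le C\theta(B)r^d$,
\[
\int\sum_{n\ge0}\sum_{B\in\mathcal B_n}\theta(B)\one_B\,\rd\mu\le C\,\theta(B_0)^2r_0^d\sum_{n\ge0}q^n<\infty .
\]
Almost every $y\in E'\cap B_0$ lies in a chain of balls $B_n=B(x_n,\rho_n)$, each a child of the previous one, and the bound above gives $\theta(B_n)\to0$. Also $\rho_n\to0$. If $n$ is large and $\rho_{n+1}\le s\le\rho_n$, then $|y-x_{n+1}|\le s$, so Claim~\ref{claim:slow} gives
\[
\theta(y,s)\le2\,\theta(x_{n+1},s)\le6\,\theta(B_n).
\]
Thus $\theta(y,s)\to0$ as $s\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
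The Lebesgue decomposition of $\mu|_{\M_j}$ gives an $\Hm^{d_j}$-null set $N_j$ such that $\M_j\setminus N_j$ is a $d_j$-piece. Since $\mu_j(N_j)=0$ and $\mu_j\le\mu$, the measure $\mu_j$ is concentrated on $\Rect_{d_j}$. Now apply Theorem~\ref{th:main}.
\end{proof}

\subsection{The Limit: Theorem~\ref{th:limit} and Corollary~\ref{cor:kernel}}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
(a) If $x\notin\supp\mu$, then $F(x,r)\to\infty$ by \eqref{eq:F}. So let $x\in\supp\mu$, and drop $x$ from the notation. Consider the condition
\begin{equation}\label{eq:Zrv}
\lim_{r\to0}Z(tr)/Z(r)=t^d\quad\text{for all }t>0.
\end{equation}
Karamata's theorem \citep[Section XIII.5, Theorems 1 and 3]{feller1971} states that a distribution function $H$ on $[0,\infty)$ varies regularly at $0$ with index $\rho\ge0$ if and only if its Laplace--Stieltjes transform $\widehat H$ varies regularly at $\infty$ with index $-\rho$, and that then $\widehat H(1/t)\sim\rho!\,H(t)$. Take $H(t)=\mu(B(x,\sqrt{2t}))$, for which $\widehat H(r^{-2})=Z(r)$. We find that \eqref{eq:rv} and \eqref{eq:Zrv} are equivalent, and that they imply $Z(r)\sim2^{d/2}(d/2)!\,\mu(B(x,r))$. This is the stated asymptotic for $\theta$.

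Since $\log(Z(tr)/Z(r))=\int_r^{tr}F(s)\,\rd s/s$, condition \eqref{eq:Zrv} follows from $F\to d$. By Cauchy--Schwarz, it also follows from \eqref{eq:square}. Conversely, assume \eqref{eq:Zrv}. The function $\log\widehat H$ is convex, so $r^2F(r)=-2(\log\widehat H)'(r^{-2})$ is nondecreasing in $r$. For $t>1$ this gives
\[
\frac{2}{t^2-1}\log\frac{Z(r)}{Z(r/t)}\le F(r)\le\frac{2}{1-t^{-2}}\log\frac{Z(tr)}{Z(r)}.
\]
Letting $r\to0$ and then $t\to1$ shows that $F\to d$.

(b) A \emph{tangent measure} of $\mu$ at $x$ is a nonzero limit of measures $c_k\,\mu(x+r_k\,\cdot)$ with $c_k>0$ and $r_k\to0$. Call $\nu$ \emph{$d$-uniform} if $0\in\supp\nu$ and $\nu(B(y,t))=\omega_dt^d$ for all $y\in\supp\nu$ and $t>0$. Call it \emph{flat} if $\nu=\Hm^d|_V$ for a $d$-dimensional subspace $V$. Fix a continuous $\chi$ with $\one_{B(0,1)}\le\chi\le\one_{B(0,2)}$, and put $\beta(\nu)=\min_V\int\chi\dist(\cdot,V)^2\,\rd\nu$. We use three published facts.
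\begin{enumerate}
\item[(i)] For $\mu$-almost every $x$, if $\nu$ is tangent to $\mu$ at $x$ and $y\in\supp\nu$, then $\nu(y+\cdot)$ and all tangent measures of $\nu$ at $y$ are tangent to $\mu$ at $x$ \citep[Theorem 14.16]{mattila1995}.
\item[(ii)] If $\nu$ is $d$-uniform with $d>0$, then $d\in\{1,\dots,D\}$ and $\nu$ has a flat tangent measure at some point of its support (\citealp{marstrand1964}; \citealp[Chapter 14]{mattila1995}).
\item[(iii)] If $\nu$ is $d$-uniform, then $R^{-d}\nu(R\,\cdot)$ converges to a measure $\nu_\infty$ as $R\to\infty$. There is $\epsilon_0(d,D)>0$ such that $\beta(\nu_\infty)\le\epsilon_0$ forces $\nu$ to be flat (\citealp[Section 3]{preiss1987}; \citealp[Chapter 6]{delellis2008}).
\end{enumerate}
Let $x$ be as in (i), with $F(x,r)\to d$. By (a), $\mu_{x,r}(B(0,t))\to\omega_dt^d$ for every $t>0$. So the measures $\mu_{x,r}$ are precompact as $r\to0$, each limit $\nu$ has $\nu(B(0,t))=\omega_dt^d$, and the tangent measures at $x$ are the positive multiples of these limits. If $d=0$, each limit is the unit mass at $0$ and we are done.

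Let $d>0$ and let $\nu$ be a limit. By (i), $\nu(B(y,t))=c(y)t^d$ for $y\in\supp\nu$, and letting $t\to\infty$ gives $c(y)=\omega_d$. So every limit is $d$-uniform. By (i) and (ii), $d$ is an integer and $\mu_{x,s_k}$ tends to a flat measure along some sequence $s_k\to0$.

We finish with Preiss's connectedness argument. Suppose that $\limsup_{r\to0}\beta(\mu_{x,r})>\epsilon$ for some $\epsilon\in(0,\epsilon_0)$. By continuity, for large $k$ there is a largest $r_k<s_k$ with $\beta(\mu_{x,r_k})=\epsilon$. Then $s_k/r_k\to\infty$, since otherwise a subsequence of $\mu_{x,r_k}$ would have a flat limit. A limit $\nu$ of $\mu_{x,r_k}$ therefore has $\beta(\nu)=\epsilon$ and $\beta(R^{-d}\nu(R\,\cdot))\le\epsilon$ for all $R\ge1$. This contradicts (iii). Hence $\beta(\mu_{x,r})\to0$. Every limit $\nu$ then has $\beta(\nu_\infty)=0$, and is flat by (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
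The hypotheses hold almost everywhere on $\Rect_d$ by Theorems~\ref{th:main} and~\ref{th:limit}. In the second situation, write $\M$ near $x$ as a $C^1$ graph over its tangent space $V$. The area formula gives $r^{-d}\mu(x+r\,\cdot)\to p(x)\Hm^d|_V$. Theorem~\ref{th:limit}(a) then yields $F\to d$ and $\theta\to p(x)$, and hence flatness.

Let $K_1(w)=-w\cdot\nabla K(w)$. The derivative in the statement equals
\[
-D+\frac{\int K_1(-w)\,\rd\mu_{x,r}(w)}{\int K(-w)\,\rd\mu_{x,r}(w)} .
\]
Choose $r_1$ with $F\le d+\epsilon/2$ on $(0,r_1]$. Since $Z\le1$, we have $Z(Rr)\le R^{d+\epsilon/2}Z(r)/Z(r_1)$ for all $r\le r_1$ and $R\ge1$. Thus $\mu_{x,r}(B(0,R))=O(R^{d+\epsilon/2})$ uniformly in $r\le r_1$, and the tails of both integrals are uniformly small. Any sequence $r\to0$ has a subsequence along which $\mu_{x,r}\to\Hm^d|_V$ for some $V$. Along it, the quotient tends to $\int_VK_1/\int_VK$. The denominator is positive because $K(0)>0$, and integration by parts on $V$ shows that the quotient is $d$.
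\end{proof}

\subsection{Sharpness: Theorem~\ref{th:sharp}}

The first two examples are versions of the classical flat snowflake and Riesz product, built with a sign pattern from \citet{kahane1969}. The third is a lacunary series.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
(a) and (b). Let $\sigma$ be $1$-periodic, with values $1,-1,-1,1$ on the four quarters of $[0,1)$. The functions $\sigma_j(t)=\sigma(4^{j-1}t)$ are independent signs on $[0,1)$. Fix a small $\epsilon>0$. For (a), identify $\R^2$ with $\mathbb C$ and put $c_j=i\epsilon/\sqrt j$ and $e_j=|c_j|^2$. For (b), put $c_j=e_j=\epsilon/\sqrt j$. Define
\[
R_k=\prod_{j\le k}(1+c_j\sigma_j),\qquad \gamma_k(t)=\int_0^tR_k .
\]
In both cases $|R_k|/|R_{k-1}|=1+O(e_k)$, and this ratio lies in $[1/2,2]$. We have $\gamma_j(t)-\gamma_{j-1}(t)=c_jR_{j-1}(t)\int_0^t\sigma_j$ and $|\int_0^t\sigma_j|\le4^{-j}$. So $\gamma_k$ converges uniformly to some $\gamma$. Let $\mu$ be the image under $\gamma$ of Lebesgue measure on $[0,1)$.

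Suppose $4^{-k-1}<|t-t'|\le4^{-k}$. Let $n\le k+1$ be the first integer for which $t$ and $t'$ lie in different $4$-adic intervals of length $4^{-n}$. The sign pattern begins and ends with $1$, so between $t$ and $t'$ no factor of $R_k$ other than the $n$th can change. For $v$ between $t$ and $t'$, it follows that $R_k(v)/R_k(t)$ is $1$ or $1\pm2c_n+O(|c_n|^2)$, and that $R_{j-1}(v)/R_k(t)=1+O(2^{j-k}|c_n|)$ for $j>k$. Writing $\gamma=\gamma_k+\sum_{j>k}(\gamma_j-\gamma_{j-1})$, we get
\[
\frac{\gamma(t')-\gamma(t)}{(t'-t)R_k(t)}=1+\lambda c_n+O(|c_n|^2),
\]
with $\lambda$ real and bounded by an absolute constant. In case (a) the term $\lambda c_n$ is imaginary. So in both cases
\begin{equation}\label{eq:chord}
|\gamma(t')-\gamma(t)|=|t'-t|\,|R_k(t)|\,\big(1+O(e_n)\big),
\end{equation}
and the last factor is at least $1/2$ if $\epsilon$ is small.

By Borel--Cantelli, almost every $t$ has $\dist(t,4^{-l}\mathbb Z)>4^{-2l}$ for all large $l$. Fix such a $t$. Then $n\ge k/2$ in \eqref{eq:chord} whenever $k$ is large. For small $r=e^\delta$, choose $m$ with $r\le4^{-m}|R_m(t)|\le8r$, so that $m$ is comparable to $|\delta|$. Substitute $t'=t+ru/|R_m(t)|$.

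If $1/m\le|u|\le m$, then $|k-m|=O(\log m)$, and \eqref{eq:chord} gives $|\gamma(t')-\gamma(t)|/r=|u|(1+O(e_m\log m))$. If $|u|>m$, it gives a lower bound of a constant times $|u|^{1/2}$, because $|R_k|\ge2^{k-m}|R_m|$. The range $|u|<1/m$ has length $O(e_m)$. Hence, at $x=\gamma(t)$, both $Z(x,r)$ and the integral in \eqref{eq:F} equal
\[
\frac r{|R_m(t)|}\big(\sqrt{2\pi}+O(e_m\log m)\big).
\]
This gives the stated rates, and also $\theta(x,r)\sim1/|R_m(t)|$.

In (a), $|R_m|^2=\prod_{j\le m}(1+\epsilon^2/j)\to\infty$, so $\theta\to0$. In (b), $\log R_m=\sum_{j\le m}c_j\sigma_j-\frac{\epsilon^2}2\log m+O(1)$. The sum is $o(\log m)$ almost everywhere by Kolmogorov's strong law, so $\theta\to\infty$ and \eqref{eq:onesided} holds. In both cases \eqref{eq:density} shows that $\mu(\Rect_1)=0$.

(c) Since $F\to1$ almost everywhere for absolutely continuous $\mu$, we may assume $1<p<2$. Let $\lambda_j=2^{j^2}$ and $u(x)=\sum_{j\ge1}j^{-1/p}\cos\lambda_jx$, a periodic function in $L^2[0,2\pi]$. Then
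\[
\psi_s*u(x)=-\sum_jj^{-1/p}(s\lambda_j)^2e^{-(s\lambda_j)^2/2}\cos\lambda_jx .
\]
When $1\le s\lambda_j\le2$, the terms other than the $j$th add up to $O(2^{-j})$. So $\int_0^1|\psi_s*u(x)|^p\,\rd s/s=\infty$ whenever $\sum_jj^{-1}\cos^2\lambda_jx=\infty$. The latter holds almost everywhere, because $\sum_jj^{-1}\cos2\lambda_jx$ converges in $L^2$.

Restricting $u$ to $[0,2\pi]$ changes $\psi_s*u(x)$ by $O(s)$ at interior points. On this interval $u=(1+u^+)-(1+u^-)$. So the integral diverges on a set of positive measure for one of the functions $1+u^\pm$. Normalize that function to be the density of $\mu$. The claim follows from \eqref{eq:psi} and \eqref{eq:density}.
\end{proof}

\section{Conclusions and Future Work}

We have shown that the link between FLIPD and the manifold hypothesis runs in both directions. On the manifold part of any distribution, FLIPD converges to the LID almost everywhere, with square-integrable error. Conversely, square-integrable error that does not accumulate to $+\infty$ forces a manifold. Neither the exponent nor the one-sided condition can be dispensed with.

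Our results concern the exact score and arbitrarily small noise. A version over a finite range of noise levels, with a learned score, would be needed to turn Theorem~\ref{th:main} into a statistical test. The compactness steps in our proof give no explicit bounds for this purpose.

It would also be interesting to know whether Proposition~\ref{prop:cover} can be adapted to \eqref{eq:TT} in dimensions $d\ge2$. The obstacle is that \eqref{eq:TT} does not force flatness at scales where the density is small, whereas we use flatness at all small scales.

\begin{thebibliography}{99}

\bibitem[Andersson(2025)]{andersson2025}
M.~Andersson. Concentration bounds for intrinsic dimension estimation using Gaussian kernels. arXiv:2512.04861, 2025.

\bibitem[Azzam et~al.(2020)]{att2020}
J.~Azzam, X.~Tolsa, and T.~Toro. Characterization of rectifiable measures in terms of $\alpha$-numbers. \emph{Trans. Amer. Math. Soc.}, 373, 2020.

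\bibitem[Bengio et~al.(2013)]{bengio2013}
Y.~Bengio, A.~Courville, and P.~Vincent. Representation learning: A review and new perspectives. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 35, 2013.

\bibitem[Brosse and Dalalyan(2026)]{brosse2026}
N.~Brosse and A.~S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

\bibitem[Brown et~al.(2023)]{brown2023}
B.~C.~A. Brown, A.~L. Caterini, B.~L. Ross, J.~C. Cresswell, and G.~Loaiza-Ganem. Verifying the union of manifolds hypothesis for image data. In \emph{ICLR}, 2023.

\bibitem[Chousionis et~al.(2016)]{cglt2016}
V.~Chousionis, J.~Garnett, T.~Le, and X.~Tolsa. Square functions and uniform rectifiability. \emph{Trans. Amer. Math. Soc.}, 368, 2016.

\bibitem[Christ and Journ\'e(1987)]{christjourne1987}
M.~Christ and J.-L. Journ\'e. Polynomial growth estimates for multilinear singular integral operators. \emph{Acta Math.}, 159, 1987.

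\bibitem[David and Semmes(1991)]{davidsemmes1991}
G.~David and S.~Semmes. Singular integrals and rectifiable sets in $\R^n$. \emph{Ast\'erisque}, 193, 1991.

\bibitem[De~Lellis(2008)]{delellis2008}
C.~De~Lellis. \emph{Rectifiable Sets, Densities and Tangent Measures}. European Mathematical Society, 2008.

\bibitem[Dorronsoro(1985)]{dorronsoro1985}
J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 95, 1985.

\bibitem[Feller(1971)]{feller1971}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

\bibitem[Houle(2017)]{houle2017}
M.~E. Houle. Local intrinsic dimensionality I: An extreme-value-theoretic foundation for similarity applications. In \emph{SISAP}, 2017.

\bibitem[Kahane(1969)]{kahane1969}
J.-P. Kahane. Trois notes sur les ensembles parfaits lin\'eaires. \emph{Enseign. Math.}, 15, 1969.

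\bibitem[Kamkari et~al.(2024)]{kamkari2024}
H.~Kamkari, B.~L. Ross, R.~Hosseinzadeh, J.~C. Cresswell, and G.~Loaiza-Ganem. A geometric view of data complexity: Efficient local intrinsic dimension estimation with diffusion models. In \emph{NeurIPS}, 2024.

\bibitem[Le(2026)]{le2026}
T.~M. Le. Square functions and rectifiability under monotone transformations of the density. arXiv:2608.30166, 2026.

\bibitem[L\'eger(1999)]{leger1999}
J.-C. L\'eger. Menger curvature and rectifiability. \emph{Ann. of Math.}, 149, 1999.

\bibitem[Leung et~al.(2025)]{leung2025}
K.~K. Leung, R.~Hosseinzadeh, and G.~Loaiza-Ganem. On convolutions, intrinsic dimension, and diffusion models. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2506.20705.

\bibitem[Marstrand(1964)]{marstrand1964}
J.~M. Marstrand. The $(\varphi,s)$ regular subsets of $n$-space. \emph{Trans. Amer. Math. Soc.}, 113, 1964.

\bibitem[Martinez et~al.(2026)]{martinez2026}
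R.~Martinez, R.~Tang, and L.~Lin. A deep generative approach to stratified learning. arXiv:2604.10650, 2026.

\bibitem[Mattila(1995)]{mattila1995}
P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem[Preiss(1987)]{preiss1987}
D.~Preiss. Geometry of measures in $\R^n$: Distribution, rectifiability, and densities. \emph{Ann. of Math.}, 125, 1987.

\bibitem[Seo et~al.(2026)]{seo2026}
J.~Seo, W.~Jeong, and J.~Kim. Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker-Planck equation. arXiv:2609.04822, 2026.

\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

\bibitem[Stein(1993)]{stein1993}
E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.

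\bibitem[Tempczyk et~al.(2022)]{tempczyk2022}
P.~Tempczyk, R.~Michaluk, {\L}.~Garncarek, P.~Spurek, J.~Tabor, and A.~Goli\'nski. LIDL: Local intrinsic dimension estimation using approximate likelihood. In \emph{ICML}, 2022.

\bibitem[Tempczyk et~al.(2024)]{tempczyk2024}
P.~Tempczyk, {\L}.~Garncarek, D.~Filipiak, and A.~Kurpisz. A Wiener process perspective on local intrinsic dimension estimation methods. arXiv:2406.17125, 2024.

\bibitem[Tolsa(2017)]{tolsa2017}
X.~Tolsa. Rectifiable measures, square functions involving densities, and the Cauchy transform. \emph{Mem. Amer. Math. Soc.}, 245, 2017. arXiv:1408.6979.

\bibitem[Tolsa and Toro(2015)]{tolsatoro2015}
X.~Tolsa and T.~Toro. Rectifiability via a square function and Preiss' theorem. \emph{Int. Math. Res. Not.}, 2015. arXiv:1402.2799.

\bibitem[Wu and Verd\'u(2011)]{wu2011}
Y.~Wu and S.~Verd\'u. MMSE dimension. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

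\end{thebibliography}

\appendix

\section{Proofs for Lipschitz Graphs}\label{app:graph}

Let $\Pi$ and $\Pi^\perp$ be the projections onto the first $d$ and the last $D-d$ coordinates. The kernel satisfies $|\psi_s(w)|\le Cs(s+|w|)^{-d-1}$ and $|\nabla\psi_s(w)|\le Cs(s+|w|)^{-d-2}$. Hence, for $t\ge0$,
\begin{equation}\label{eq:kernel}
\|\psi_s(w)\|_{(0,\infty)}\le C|w|^{-d},\qquad \|\nabla\psi_s(w)\|_{(t,\infty)}\le C(t+|w|)^{-d-1}.
\end{equation}
On any $d$-dimensional subspace, $\psi$ is the Laplacian of the standard Gaussian density. It therefore has integral zero there, and Fourier transform $-|\xi|^2e^{-|\xi|^2/2}$. Plancherel's theorem and the Littlewood--Paley inequality \citep[Chapter I, \S6]{stein1993} give
\begin{equation}\label{eq:LP}
\|S^0u\|_2^2=\tfrac12\|u\|_2^2,\qquad\|S^0u\|_4\le C\|u\|_4 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
(a) We use the $T(1)$ theorem for square functions \citep{christjourne1987}. It applies to Lipschitz kernels $k_s(z,z')$ such that, for some $N$ and all cubes $Q$ of side $\ell(Q)$,
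\[
|k_s|+s|\nabla_{z,z'}k_s|\le\frac{Ns}{(s+|z-z'|)^{d+1}},\qquad
\int_Q\int_0^{\ell(Q)}\Big|\int k_s(z,z')\,\rd z'\Big|^2\frac{\rd s}s\,\rd z\le N^2|Q|.
\]
Its conclusion is $\iint|\int k_s(z,z')u(z')\,\rd z'|^2\,\rd z\,\rd s/s\le CN^2\|u\|_2^2$. We check the hypotheses with $N=CL^2$ for the kernel of $T_s-T_s^0$.

Write $\psi(w)=\Psi(|w|^2)$, $h=(z'-z)/s$ and $v=(A(z')-A(z))/s$. The kernel is
\[
k_s(z,z')=s^{-d}\big[\Psi(|h|^2+|v|^2)-\Psi(|h|^2)\big].
\]
We have $|v|^2\le L^2|h|^2$, $s\,\big|\nabla_{z,z'}|v|^2\big|\le CL^2|h|$, and $|\Psi'(t)|+|\Psi''(t)|\le Ce^{-t/3}$. The first hypothesis follows.

For the second, let $M=M(z,s)$ be the average of $\nabla A$ against the Gaussian with centre $z$ and covariance $s^2I_d$. Then $\|M\|\le L$. Since $\psi$ has integral zero on $\R^d$ and on the graph of $M$,
\[
\Big|\int k_s(z,z')\,\rd z'\Big|=\Big|\int\big[\Psi(|h|^2+|v|^2)-\Psi(|h|^2+|Mh|^2)\big]\rd h\Big|\le CL\,\beta_A(z,s),
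\]
where $\beta_A(z,s)^2=\int|v-Mh|^2e^{-|h|^2/4}\,\rd h$. It remains to prove that $\int_Q\int_0^{\ell(Q)}\beta_A^2\,\frac{\rd s}s\,\rd z\le CL^2|Q|$. This is an estimate of \citet{dorronsoro1985}, whose short proof in this case we recall.

Let $A_1=\chi\cdot(A-A(z_Q))$, where $z_Q$ is the centre of $Q$ and $\chi$ is a standard cutoff equal to $1$ on $3Q$ and supported in $4Q$. Let $A_2=A-A_1$. Both maps are $CL$-Lipschitz, and $\beta_A\le\beta_{A_1}+\beta_{A_2}$. Since $A_2$ is constant on $3Q$, we have $\beta_{A_2}(z,s)\le CLs/\ell(Q)$ for $z\in Q$, which is enough. For $A_1$, Plancherel's theorem and the bound
\[
\big|e^{is\xi\cdot h}-1-is\,\xi\cdot h\,e^{-s^2|\xi|^2/2}\big|\le C(1+|h|)^2\min(s|\xi|,s^2|\xi|^2)
\]
give $\int_{\R^d}\int_0^\infty\beta_{A_1}^2\,\frac{\rd s}s\,\rd z\le C\|\nabla A_1\|_2^2\le CL^2|Q|$.

(b) By (a) and \eqref{eq:LP}, $S$ is bounded on $L^2(\R^d)$. By \eqref{eq:kernel}, $\psi_s(\Gamma(z)-\Gamma(z'))$ is a Calder\'on--Zygmund kernel with values in $L^2(\rd s/s)$. An $L^2$-bounded operator with such a kernel is of weak type $(1,1)$ \citep[Chapter I, \S\S5--6]{stein1993}. This proves (b) for $m=\Gamma_\#(u\,\rd z)$ with $u\in L^1$. Mollification in $\R^d$ and Fatou's lemma extend it to every finite measure carried by the graph.

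Now let $w$ be a point off the graph, and put $\rho=|w-\Gamma(\Pi w)|$. Let $u_w$ be the uniform probability density on the ball in $\R^d$ with centre $\Pi w$ and radius $\rho$. Let $m_w$ be the unit mass at $w$ minus $\Gamma_\#(u_w\,\rd z)$. We claim that $\int Sm_w\,\rd z\le C$.

We have $|\Gamma(z)-w|\ge\rho/2$ for all $z$. So \eqref{eq:kernel} and the $L^2$ bound show that the integral over $|z-\Pi w|\le2\rho$ is at most $C+C\rho^{d/2}\|u_w\|_2\le C$. For other $z$, since $m_w$ has total mass zero, the gradient bound in \eqref{eq:kernel} gives $Sm_w(z)\le C\rho|z-\Pi w|^{-d-1}$. The claim follows.

Finally, write $m=m'+\int m_w\,\rd m(w)$, integrating over points off the graph. The measure $m'$ is carried by the graph and has total variation at most $|m|(\R^d\times\R^{D-d})$. By Minkowski's inequality, the square function of the second term has $L^1$ norm at most $C|m|(\R^D)$. Chebyshev's inequality completes the proof.
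\end{proof}

\section{Proofs for the Converse}\label{app:cover}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
After applying a similarity and multiplying $\mu$ by a constant, we may assume that $x=0$, $r=1$, $\theta(0,1)=1$ and $V(0,1)=\R^d$. Below, $o(1)$ denotes a quantity that tends to $0$ with the original radius, uniformly over admissible balls and over the points, cubes and scales under discussion. The rate may depend on the parameters chosen next, but the constants $C$ do not.

If a plane $V$ is the graph of a linear map $M$ over $\R^d$, let $\slope V=\|M\|$ and $J(V)=\det(I_d+M^\top M)^{1/2}$. Otherwise let $\slope V=\infty$. Note that $(1+\|M\|^2)^{1/2}\le J(V)\le(1+\|M\|^2)^{d/2}$.

Let $\tau>0$ be small, depending only on $D$. There is $b=b(\tau)\in(0,1)$ such that, whenever $\slope V\le\tau$, the parallelepiped $V\cap\Pi^{-1}[0,1]^d$ is covered by finitely many balls centred on it, with radii $t_j\le1$ satisfying
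\begin{equation}\label{eq:template}
\sum_j\omega_d(t_j+b)^d\le(1+\tau^2/16)\,J(V).
\end{equation}
Indeed, the parallelepiped has volume $J(V)$. For a single $V$, Vitali's covering theorem and compactness give a finite cover for which the inequality is strict with $b=0$. The strict inequality persists for small $b$ and for nearby planes, after moving the centres and slightly enlarging the radii. The set of planes in question is compact.

Put $\kappa=\tau^8$ and $a=\kappa^{d+2}$. Let $\eta$ be a power of $1/2$ with $\eta\le\min(\kappa^2a^{d+1},\kappa b)$.

Let $I=[-2,2)^d$, $W=I\times[-1,1]^{D-d}$ and $E_0=E\cap W$, so that $E\cap B(0,1)\subset E_0$. Since $B(0,1)$ meets $E'$, \eqref{eq:egorov} and Claim~\ref{claim:slow} give, for each fixed $R$,
\begin{equation}\label{eq:top}
\mu(B(0,R)\setminus E)=o(1),\qquad |\Pi^\perp y|=o(1)\quad\text{for }y\in E\cap B(0,R).
\end{equation}

\medskip\noindent\emph{Step 1: stopping cubes.} Call a half-open dyadic subcube $Q$ of $I$ \emph{good} if there is $y\in E_0\cap\Pi^{-1}Q$, called a witness, such that
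\[
\slope V(y,\ell(Q))\le\tau\qquad\text{and}\qquad\tfrac12\le\theta(y,\ell(Q))\le2 .
\]
Let $\Stop$ be the family of maximal cubes that are not good, and let $\nu=\Pi_\#(\mu|_{E_0})$. For each fixed dyadic cube $Q_0\subset I$, flatness at $(0,1)$ and \eqref{eq:top} give
\begin{equation}\label{eq:nu}
\nu(Q_0)=|Q_0|+o(1).
\end{equation}
In particular $Q_0$ meets $\Pi E_0$, and by Claim~\ref{claim:slow} it is good once the original radius is small. Therefore $\sup_{Q\in\Stop}\ell(Q)=o(1)$.

If all strict ancestors of a cube $Q$ are good, then
\begin{equation}\label{eq:diam}
\diam(E_0\cap\Pi^{-1}Q)\le2\sqrt D\,\ell(Q).
\end{equation}
This is clear for $I$. Suppose it holds for the parent of $Q$. By Claim~\ref{claim:slow} at the parent's witness, all points of $E_0$ over the parent lie within $o(1)\ell(Q)$ of an affine plane of slope at most $\tau$. Those over $Q$ thus have diameter at most $(\sqrt{d(1+\tau^2)}+o(1))\ell(Q)$, which proves \eqref{eq:diam} by induction.

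For $y\in E_0$, let $h(y)=\ell(Q)$ if $\Pi y\in Q\in\Stop$, and let $h(y)=0$ if there is no such cube. Let $s>0$ satisfy $\eta h(y)\le s\le4\sqrt D$. Then $\Pi y$ lies in a good cube, with good ancestors, whose side is within a factor $C/\eta$ of $s$. Comparing $y$ with its witness, by \eqref{eq:diam} and Claim~\ref{claim:slow}, we get
\begin{equation}\label{eq:tree}
\slope V(y,s)\le\tau+o(1),\qquad\tfrac13\le\theta(y,s)\le3 .
\end{equation}

\medskip\noindent\emph{Step 2: a Lipschitz graph.} For distinct $y,y'\in E_0$, apply \eqref{eq:tree} and Claim~\ref{claim:slow} with $s=\max(|y-y'|,\eta h(y))$. This gives $|\Pi^\perp(y-y')|\le(\tau+o(1))|\Pi(y-y')|+o(1)s$, and hence
\[
|\Pi^\perp(y-y')|\le2\tau\big(|\Pi(y-y')|+\eta h(y)\big).
\]
Define $A:\R^d\to\R^{D-d}$ by
\[
A_j(z)=\inf_{y\in E_0}\big[y_{d+j}+2\tau\big(|z-\Pi y|+\eta h(y)\big)\big].
\]
This map is $2\sqrt D\tau$-Lipschitz, and $y_{d+j}\le A_j(\Pi y)\le y_{d+j}+2\tau\eta h(y)$ for $y\in E_0$. With $\Gamma$, $T_s$ and $S$ defined from this $A$, we have
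\begin{equation}\label{eq:close}
|y-\Gamma(\Pi y)|\le\eta h(y)\quad\text{for all }y\in E_0 .
\end{equation}

\medskip\noindent\emph{Step 3: almost every point stops.} Let $N=I\setminus\bigcup_{Q\in\Stop}Q$. If $z\in N$, all dyadic cubes containing $z$ are good. By \eqref{eq:diam} and compactness of $E$, their witnesses converge to a point of $E_0$ over $z$. Together with \eqref{eq:close}, this shows that $E_0\cap\Pi^{-1}N=\Gamma(N)$.

On this set \eqref{eq:tree} holds at all small scales. By Theorem~\ref{th:limit}(a), $\limsup_{s\to0}\mu(B(y,s))/(\omega_ds^d)\in[\frac13,3]$ there. Such bounds make $\mu$ and $\Hm^d$ comparable on subsets of $\Gamma(N)$ \citep[Theorem 6.9]{mattila1995}. A Lipschitz graph is covered by countably many $C^1$ submanifolds up to an $\Hm^d$-null set, so $\Gamma(N)$ is a $d$-piece up to a $\mu$-null set. But $E$ is disjoint from $\Rect_d$. Hence $\mu(\Gamma(N))=0$, and then $\Hm^d(\Gamma(N))=0$. We conclude that
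\begin{equation}\label{eq:null}
\nu(N)=|N|=0 .
\end{equation}

\medskip\noindent\emph{Step 4: the projected density.} For $Q\in\Stop$, let $y_Q$ be a witness for its parent, and put
\[
\theta_Q=\theta(y_Q,2\ell(Q)),\qquad V_Q=V(y_Q,2\ell(Q)),\qquad J_Q=J(V_Q).
\]
Divide each $Q\in\Stop$ into dyadic \emph{cells} $P$ of side $\eta\ell(Q)$, and define
\[
G=\sum_{Q\in\Stop}\theta_QJ_Q\one_Q,\qquad g=\sum_P\frac{\nu(P)}{|P|}\one_P,\qquad f=G-\one_I .
\]
Then $\frac12\le G\le3$ almost everywhere on $I$.

For a cell $P\subset Q$, let $W_P=\Pi^{-1}P\cap B(y_Q,10\sqrt D\,\ell(Q))$. These sets are disjoint and lie in $B(0,C)$. By \eqref{eq:top} and \eqref{eq:diam}, $E\cap W_P=E_0\cap\Pi^{-1}P$. After translating by $y_Q$ and rescaling by $\ell(Q)$, the pairs $(W_P,V_Q)$ range over a precompact family. The plane meets the boundary of $W_P$ only over $\partial P$. Uniform flatness in \eqref{eq:egorov} therefore gives $\mu(W_P)=(\theta_QJ_Q+o(1))|P|$. Since $\nu(P)=\mu(W_P)-\mu(W_P\setminus E)$, summing and using \eqref{eq:top} gives
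\begin{equation}\label{eq:gG}
0\le g\le4,\qquad\|G-g\|_1=o(1),\qquad|\{z\in I:g(z)=0\}|=o(1).
\end{equation}
By \eqref{eq:nu}, \eqref{eq:null} and \eqref{eq:gG}, $\int_{Q_0}f=o(1)$ for each fixed dyadic cube $Q_0$. As $f$ is bounded and supported in $I$,
\begin{equation}\label{eq:weak}
\int f\varphi=o(1)\quad\text{for each fixed }\varphi\in L^1(I).
\end{equation}

\medskip\noindent\emph{Step 5: the projected density is nearly constant.} We prove that
\begin{equation}\label{eq:variance}
\|f\|_2\le C\tau^2+o(1).
\end{equation}
By \eqref{eq:LP}, it is enough to bound $\|S^0f\|_2$. Let
\[
X=\{z\in I:g(z)=0\}\ \cup\bigcup_{Q\in\Stop\cup\{I\}}\{z\in\R^d:\dist(z,\partial Q)\le\kappa\ell(Q)\}.
\]
Then $|X|\le C\kappa+o(1)$.

We first dispose of large scales and of points outside $I$. The Fourier transform of $f$ is bounded by $C$, and it tends to $0$ pointwise by \eqref{eq:weak}. Plancherel's theorem and dominated convergence give $\int\|T^0_sf\|_{(a,\infty)}^2\,\rd z=o(1)$. For $z\notin I\cup X$ we have $\|T_s^0f(z)\|_{(0,a)}\le Ca\dist(z,I)^{-d-1}$, and the $L^2$ norm of this bound over such $z$ is at most $Ca\kappa^{-d-1}=C\kappa$.

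Now let $z\in Q\setminus X$ with $Q\in\Stop$. The function $f$ is constant within distance $\kappa\ell(Q)$ of $z$, and $\psi$ has integral zero on $\R^d$. So $|T^0_sf(z)|\le Cs/(\kappa\ell(Q))$, and $\|T^0_sf(z)\|_{(0,a\ell(Q))}\le C\kappa$. In the same way, $\|T_s^0\one_I(z)\|_{(0,a)}\le C\kappa$. It remains to estimate $T_s^0G(z)$ on $\Omega_z=(a\ell(Q),a)$. Set
\[
m_0=\Gamma_\#\big((G-g)\,\rd z\big)-\mu|_{W\setminus E},\qquad m_P=\Gamma_\#(g\one_P\,\rd z)-\mu|_{E_0\cap\Pi^{-1}P}.
\]
By \eqref{eq:null},
\[
T^0_sG=(T^0_s-T_s)G+T_sm_0+T_s\mu-T_s(\mu|_{\R^D\setminus W})+\sum_PT_sm_P .
\]
We treat the five terms in order.
\begin{enumerate}
\item By Proposition~\ref{prop:graph}(a), the function $\|(T^0_s-T_s)G\|_{(0,\infty)}$ has $L^2$ norm at most $C\tau^2$.

\item By \eqref{eq:top} and \eqref{eq:gG}, $m_0$ has total variation $o(1)$. By Proposition~\ref{prop:graph}(b), $Sm_0\le\kappa$ outside a set of measure $o(1)$.

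\item Since $g(z)>0$, some $y\in E_0$ projects into the cell containing $z$. By \eqref{eq:close}, $|y-\Gamma(z)|\le C\eta\ell(Q)\le a\ell(Q)$. By \eqref{eq:psi}, \eqref{eq:egorov} and \eqref{eq:tree}, $\|\psi_s*\mu(y)\|_{\Omega_z}=o(1)$. For $s\in\Omega_z$, on $B(y,s)$ we have $|\nabla\psi_s*\mu|\le C\theta(y,2s)/s\le C/s$. Hence
\[
\|T_s\mu(z)\|_{\Omega_z}\le o(1)+C\eta/a\le o(1)+C\kappa .
\]

\item We have $\dist(z,\partial I)>\kappa$, and $|A(z)|=o(1)$ by the previous item and \eqref{eq:top}. So $\Gamma(z)$ is at distance at least $\kappa$ from $\R^D\setminus W$. For $|w|\ge\kappa$ and $s\le\frac12$ we have $|\psi_s(w)|\le Cs\kappa^{-d-1}e^{-|w|^2}$. Also $\int e^{-|\Gamma(z)-w|^2}\rd\mu(w)\le C\theta(0,1)=C$. Thus the fourth term has norm at most $Ca\kappa^{-d-1}=C\kappa$ on $\Omega_z$.

\item Let $P$ be a cell of $Q'\in\Stop$. The measure $m_P$ has total mass zero and total variation at most $8|P|$. By \eqref{eq:close}, it is carried by a convex subset of $\Pi^{-1}P$ of diameter at most $C\eta\ell(Q')$. By \eqref{eq:kernel},
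\[
\|T_sm_P(z)\|_{\Omega_z}\le\frac{C\eta\,\ell(Q')|P|}{(a\ell(Q)+\dist(z,Q'))^{d+1}}\le\frac{C\eta\,\ell(Q')|P|}{(a\ell(Q')+\dist(z,Q'))^{d+1}} .
\]
The second inequality holds because either $Q'=Q$ or $\dist(z,Q')>\kappa\ell(Q')\ge a\ell(Q')$. The last expression has integral at most $C\eta a^{-d-1}|P|\le C\kappa^2|P|$ over $\R^d$. Sum over $P$ and apply Chebyshev's inequality. The fifth term then has norm at most $\kappa$ on $\Omega_z$, except for $z$ in a set of measure $C\kappa$.
\end{enumerate}
Let $X'$ be the union of $X$ with the two exceptional sets. We have shown that $|X'|\le C\kappa+o(1)$ and
\[
\|S^0f\|_{L^2(\R^d\setminus X')}\le C\tau^2+C\kappa+o(1).
\]
By H\"older's inequality and \eqref{eq:LP}, $\|S^0f\|_{L^2(X')}\le C|X'|^{1/4}\|f\|_4\le C\kappa^{1/4}+o(1)$. Since $\kappa=\tau^8$, this proves \eqref{eq:variance}.

\medskip\noindent\emph{Step 6: the gain from tilting.} Call $Q\in\Stop$ \emph{full} if $g>0$ on all its cells. By \eqref{eq:gG}, the other cubes have total volume at most $\eta^{-d}o(1)=o(1)$. A full cube has a point of $E_0$ over it, and that point is not a witness. Comparing it with $y_Q$ by Claim~\ref{claim:slow} leaves two possibilities:
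\begin{itemize}
\item $\slope V_Q\ge\tau-o(1)$, in which case $1/J_Q\le1-\tau^2/4$;
\item $\theta_Q\le\frac12+o(1)$ or $\theta_Q\ge2-o(1)$, in which case $|f|\ge\frac14$ on $Q$.
\end{itemize}
By \eqref{eq:variance}, cubes of the second kind have total volume at most $C\tau^4+o(1)$.

Let $\mathbb B$ be the unit ball of $\R^d$. By \eqref{eq:weak} and \eqref{eq:variance},
\[
\int_{\mathbb B}G^2=\omega_d+2\int_{\mathbb B}f+\int_{\mathbb B}f^2\le\omega_d+C\tau^4+o(1).
\]
Let $\Stop'$ consist of the cubes of $\Stop$ that meet $\mathbb B$. They lie in $(1+o(1))\mathbb B$, and $\theta_Q^2J_Q=G^2/J_Q$ on $Q$. Therefore
\begin{equation}\label{eq:gain}
\sum_{Q\in\Stop'}\theta_Q^2J_Q|Q|\le\big(1-\tfrac{\tau^2}4\big)\omega_d+C\tau^4+o(1)\le\big(1-\tfrac{\tau^2}8\big)\omega_d+o(1),
\end{equation}
where the last step holds because $\tau$ is small in terms of $D$.

\medskip\noindent\emph{Step 7: the balls.} By \eqref{eq:null}, it suffices to cover $E_0\cap\Pi^{-1}Q$ for each $Q\in\Stop'$. If $Q$ is not full and this set is nonempty, cover it by one ball of radius $2\sqrt D\,\ell(Q)$ centred at one of its points, using \eqref{eq:diam}. By \eqref{eq:tree}, these balls contribute $o(1)$ in total to $\sum_i\theta(x_i,r_i)^2r_i^d$.

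If $Q$ is full, let $\Sigma_Q=(y_Q+V_Q)\cap\Pi^{-1}\overline Q$. By Claim~\ref{claim:slow}, each point of $E_0\cap\Pi^{-1}Q$ is within $o(1)\ell(Q)$ of $\Sigma_Q$. Since $Q$ is full, each point of $\Sigma_Q$ is within $(C\eta+o(1))\ell(Q)\le b\,\ell(Q)/2$ of $E_0\cap\Pi^{-1}Q$. Take the cover of $\Sigma_Q$ obtained by rescaling \eqref{eq:template}. Move each centre to a point of $E_0\cap\Pi^{-1}Q$ within this distance, and use the radii $(t_j+b)\ell(Q)$. The resulting balls cover $E_0\cap\Pi^{-1}Q$. Their radii lie in $[b\,\ell(Q),2\ell(Q)]$, so $\theta(x_i,r_i)=\theta_Q+o(1)$ for each of them, by Claim~\ref{claim:slow}.

Combining \eqref{eq:template} and \eqref{eq:gain}, we obtain
\[
\sum_i\theta(x_i,r_i)^2r_i^d\le\big(1+\tfrac{\tau^2}{16}\big)\big(1-\tfrac{\tau^2}8\big)+o(1)\le1-\tfrac{\tau^2}{16}\eqqcolon q
\]
once $r_0$ is small. All the radii are $o(1)$, hence at most $\frac12$. They also satisfy $r_i\ge\eta h(x_i)$, so \eqref{eq:tree} gives $\theta(x_i,s)\le3$ for $r_i\le s\le1$.
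\end{proof}

\end{document}
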